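# How Reachable Is the Reachable Delta-v Minimum? Sharp Bounds for Impulsive Control in Eccentric Orbits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reachable delta-v minimum of Chernick and D'Amico estimates the cost of a relative orbit reconfiguration by splitting the state into planes and keeping the largest planar cost. This paper determines what the splitting loses for in-plane, linearized, unperturbed motion about a chief of eccentricity $0<e<1$. For all but countably many control windows lasting at least one orbit, the estimate is attained only on a set of measure zero. Its worst-case error is a factor that tends to exactly $1+2e$ as the window grows. A closed-form replacement is then derived, with a maneuver scheme that covers every dominance case. In long windows the scheme is asymptotically within a factor $(1-e^2)^{-1/2}$ of the global optimum. The error thus falls from first to second order in $e$, which no fixed number of planes can achieve.

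## I. Introduction

Formation flying missions need propellant estimates and maneuver plans that are simple enough to compute on board and whose distance from the optimum is known in advance. In eccentric orbits the second requirement is difficult, because the efficiency of a burn depends on its location.

Earlier work falls into three groups. Numerical methods solve a given linearized problem to any tolerance [1, 2], but give no formula for the cost. Classical analytical work treats time-free transfers between ellipses [3–5]. It includes the Hohmann-type and cotangential transfers, which Peters and Noomen adapted to elliptic rendezvous [6, 7]. The third group gives closed-form, fixed-time solutions in relative orbit elements (ROE). Gaias and D'Amico [8] found a lower bound for near-circular orbits, together with schemes that attain it.

Chernick and D'Amico [9] extended the third approach to eccentric orbits through the *reachable delta-v minimum*, the largest of the costs in the separate ROE planes. They proved that it is a lower bound and gave a criterion for equality. They observed that the criterion is very restrictive when the semi-major axis or longitude dominates, and presented three-burn schemes as attaining the bound when the eccentricity vector dominates. Dominant planes also underlie recent work on drag-propulsive control [10, 11]. The size of the worst-case gap appears not to have been studied.

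This paper makes four contributions, all for linearized Keplerian motion with $0<e<1$. First, it shows that for windows of at least one orbit, with countably many possible exceptions, the in-plane bound is almost never attained. This includes the case of a dominant eccentricity vector. Second, it finds the sharp long-window error factor $1+2e$. Third, it gives a closed-form metric and scheme whose long-window error factor is at most $1+e^2/2+O(e^4)$. Finally, it proves that any fixed number of planes, however chosen, leaves an error of first order in $e$.

## II. Problem Statement

Units are chosen so that the chief's semi-major axis and mean motion equal one, and time is measured from a periapsis passage. Throughout, $0<e<1$ and $\eta=\sqrt{1-e^2}$. The window $[t_0,t_f]$ has length $T\ge2\pi$ and contains $m+1$ periapsis passages.

The in-plane pseudo-state of Ref. [9] is the required change $(\Delta\delta a,\Delta\delta\lambda,\Delta\delta\tilde e_x,\Delta\delta\tilde e_y)$ in the ROE, net of free drift. The eccentricity vector is resolved along and across the line of apsides. This paper uses the coordinates $\mathbf x=(\sigma,L,\mathbf w)$, where

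$$
\sigma=\frac\eta2\Delta\delta a,\qquad L=-\sigma-\frac{2\eta}{3T}\Delta\delta\lambda,\qquad \mathbf w=(X,Y)=\Big(\frac{\Delta\delta\tilde e_x}{2\eta},\frac{\Delta\delta\tilde e_y}{2}\Big).
$$

This linear change acts within each ROE plane, so it alters no cost.

Let $J(\mathbf x)$ be the least value of $\sum_j|\mathbf u_j|$ over all finite sets of impulses in the window that produce $\mathbf x$. Let $J_a$ be the least cost when only $(\sigma,L)$ is prescribed, and $J_e$ the least cost when only $\mathbf w$ is prescribed. The reachable delta-v minimum, with both planar problems solved exactly, is

$$
D=\max\{J_a,J_e\}\le J .
$$

The problem is to determine how often $J=D$, how large $J/D$ can be, and what should replace $D$.

## III. Background

### A. Astrodynamics of Relative Motion

Let $\nu$ and $E$ be the true and eccentric anomalies, and let $\mathbf r,\mathbf v$ be the chief's position and velocity. The standard identities are

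$$
r=1-e\cos E,\quad \rho:=1+e\cos\nu=\eta^2/r,\quad \cos\nu=\rho\cos E-e,\quad \eta\sin\nu=\rho\sin E .
$$

By the Gauss variational equations as given in Ref. [9], a burn with radial and transverse components $\mathbf u=(u_r,u_\theta)$ at time $t$ produces

$$
\begin{aligned}
\sigma&=\eta\,\mathbf v\cdot\mathbf u=e\sin\nu\,u_r+\rho u_\theta,\\
L&=s(t)\sigma+\varepsilon\eta r u_r,\\
2\mathbf w&=(n_x,\eta n_y)+u_\theta\,\mathbf d(E).
\end{aligned}\tag{1}
$$

Here $s(t)=(t_0+t_f-2t)/T\in[-1,1]$, $\varepsilon=4/(3T)$, and $\mathbf d(E)=(\cos E,\sin E)$. The vector $\mathbf n=u_\theta(\cos\nu,\sin\nu)+u_r(\sin\nu,-\cos\nu)$ has length $|\mathbf u|$.

A central role is played by

$$
B=\sigma-eX,
$$

which is half the change in the semi-minor axis. It belongs to neither ROE plane. The following elementary facts are in the spirit of the classical transfers [3–6].

**Lemma 1.**

(a) A burn with $|\mathbf u|\le1$ has $|\sigma|\le1+e$, $|\mathbf w|\le1$, $|B|\le1$, and $|L-s\sigma|\le(1+e)\varepsilon$.

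(b) A burn parallel to the velocity with $u_\theta=c$ has $B=c$, $\mathbf w=c\,\mathbf d(E)$, $\sigma=c(1+e\cos E)$, and $|L-s\sigma|\le(1+e)\varepsilon|c|$. It costs at most $|c|/\eta$, and exactly $|c|$ at an apsis.

(c) If $m\ge1$, a change in $L$ alone of size at most $(1+e)(4\pi/T+\varepsilon)c$ costs at most $9c/(4m)$.

*Proof.* (a) Since $\eta v\le1+e$, all bounds except the one on $B$ follow directly from Eq. (1). Also

$$
2B=e\sin\nu\,u_r+(\rho+r)u_\theta .
$$

The squared length of this coefficient vector is $\eta^2+2\eta^2/r+r^2$. It is convex in $r$ and equals 4 at $r=1\pm e$.

(b) Here $u_r=ce\sin\nu/\rho=ce\sin E/\eta$. This gives $\mathbf n=c(\cos E,\sin E/\eta)$ and $\sigma=c(2-r)$, from which the claims follow.

(c) Opposite transverse burns at the first and last periapsis change only $L$, at cost $T|L|/[2\pi m(1+e)]$. Finally, $2+2/(3\pi)<9/4$. ∎

The two burns in part (c) are called the *phasing pair*.

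### B. Reachable Set Theory

The set $K$ reachable at unit cost is the convex hull of the effects of unit burns [1, 9]. It is compact, symmetric, and has nonempty interior. Thus $J$ is the norm with unit ball $K$, and the unit balls of $J_a$ and $J_e$ are the two projections of $K$.

A linear functional of $\mathbf x$ acts on a burn as $\mathbf P(t)\cdot\mathbf u$, where $\mathbf P$ is Lawden's primer vector [3]. Every point of $K$ that maximizes a nonzero functional is a convex combination of the effects of its *maximizing burns*. These are the burns $\mathbf P/|\mathbf P|$ at the times when $|\mathbf P|$ is largest.

## IV. Accuracy of the Reachable Delta-v Minimum

### A. Attainability

In a circular orbit, a given change of eccentricity vector can be made with equal efficiency at two locations per orbit. Sharing the burn between them adjusts the semi-major axis at no cost [8]. The next lemma shows that any nonzero eccentricity breaks this tie, except along the coordinate axes.

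**Lemma 2.** Consider the maximizing burns of $\mathbf p\cdot\mathbf w$, with anomalies taken modulo $2\pi$. If $p_1p_2\ne0$, there is exactly one. If $p_1=0\ne p_2$, there are exactly two, at anomalies $\pm E$, and they have different values of $X$.

The other plane requires a different fact.

**Lemma 3.** Let $\mathbf P(t)=3(t-t_*)\mathbf v-2\mathbf r$. If $|\mathbf P|$, as a function on $\mathbb R$, has local maxima of equal height at two distinct times, then these times are symmetric about $t_*$, and $t_*\in\pi\mathbb Z$.

The proofs are given in Appendices A and B.

**Theorem 1.** Let $0<e<1$ and $T\ge2\pi$.

(a) For each $\mathbf w$ with $Y\ne0$, only one value of $\sigma$ is compatible with $J=J_e$. In particular, $\{J=J_e\}$ has measure zero in $\mathbb R^4$.

(b) For each $e$ and all but countably many windows, $\{J=J_a\}$ also has measure zero. For these windows, $J>D$ almost everywhere.

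*Proof.* (a) Scale so that $J=J_e=1$, and let $\mathbf p$ be a supporting normal at $\mathbf w$ to the projection of $K$. By Lemma 1, that projection lies in the unit disc and contains $(\pm1,0)$. Hence $Y\neq0$ forces $p_2\ne0$.

The target is a convex combination of maximizing burns. By Lemma 2, $\mathbf w$ determines the total weight at each anomaly. The effect of a burn on $\sigma$ is the same in every orbit, so $\mathbf w$ determines $\sigma$. Fubini's theorem gives measure zero.

(b) By Fubini's theorem and homogeneity, it suffices to show that the points of $K$ over each boundary point of its $(\sigma,L)$ projection lie on a line. By Eq. (1), a supporting functional there has a primer proportional either to $\mathbf v$ or to some $\mathbf P=3(t-t_*)\mathbf v-2\mathbf r$. In the first case, all maximizing burns are transverse burns at periapsis, so $Y=0$.

In the second case, Lemma 3 allows at most two maximizing times inside the window, in addition to the endpoints. Four maximizing times require $t_*\in\pi\mathbb Z$, with both endpoints on a critical level of the nonconstant analytic function $|\mathbf P|^2$. This can happen for only countably many windows.

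For all other windows, the maximizing face is the hull of at most three points. It meets a plane of constant $(\sigma,L)$ in a subset of a line, unless three maximizing burns share the same $\sigma$. Such burns would share both $|\mathbf P|$ and $\mathbf v\cdot\mathbf P$. Since $|\mathbf v\times\mathbf P|=2\eta$, they would share $v$, and therefore $r$ and $|\dot r|$. But then

$$
\mathbf v\cdot\mathbf P=3(t-t_*)v^2-2r\dot r
$$

leaves at most two values of $t$. ∎

### B. Worst-Case Error

**Theorem 2.** For $0<e<1$ and every window with $m\ge1$,

$$
1+2e\;\le\;\max_{\mathbf x\ne0}\frac{J(\mathbf x)}{D(\mathbf x)}\;\le\;1+2e+\frac{9}{4m}.
$$

*Proof.* For the lower bound, take $(\sigma,L)$ from a unit prograde burn at periapsis, and $\mathbf w=(-1,0)$ from a unit retrograde burn there. Then $D=1$, while $B=1+2e$. Lemma 1(a) gives $J\ge1+2e$.

For the upper bound, Lemma 1(a) shows that $D\le1$ implies

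$$
|\sigma|\le1+e,\qquad |L|\le(1+e)(1+\varepsilon),\qquad|\mathbf w|\le1 .
$$

Since $J$ is convex and even, it suffices to treat $\sigma=1+e$, $L=\pm(1+e)(1+\varepsilon)$, and $\mathbf w=\mathbf d(E)$. With $\rho$ evaluated at $E$, use the following prograde transverse burns.

1. A burn of size $2/(1+\rho)$ at $E$ gives $\mathbf w=\mathbf d(E)-(e/(1+\rho),0)$ and $\sigma=2\rho/(1+\rho)$.
2. A burn of size $e/(1+\rho)$ at periapsis completes $\mathbf w$. The part of $\sigma$ still missing is $h=(1-e)(1+e-\rho)/(1+\rho)\ge0$.
3. Burns of size $h/2$ at both apsides supply this part without changing $\mathbf w$.

The total cost decreases with $\rho$, and $\rho\ge1-e$. Therefore

$$
\frac{2+e+(1-e)(1+e-\rho)}{1+\rho}\le\frac{2+3e-2e^2}{2-e}=1+2e .
$$

Place the burns in the first orbit if $L>0$, and in the last orbit otherwise. Then $s(t)$ is within $4\pi/T$ of the sign of $L$. Each burn has $\sigma\ge0$ and $u_r=0$, so the error in $L$ is at most $(1+e)(4\pi/T+\varepsilon)$. Lemma 1(c) completes the proof. ∎

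Reference [9] prices a six-dimensional reconfiguration by $D+J_i$, where $J_i$ is the out-of-plane minimum. Let $J_6$ be the true cost when a burn may have all three components.

**Corollary.** If $m\ge1$, every nonzero six-dimensional target satisfies

$$
\frac1{\sqrt2}\le\frac{J_6}{D+J_i}\le1+2e+\frac9{4m}.
$$

The lower bound is attained, and the upper bound is sharp as $m\to\infty$.

*Proof.* The in-plane and out-of-plane dynamics decouple, so Minkowski's inequality gives $(J^2+J_i^2)^{1/2}\le J_6\le J+J_i$. Both bounds follow from $D\le J$ and Theorem 2, whose in-plane target shows sharpness of the upper one. A normal burn changes the inclination vector by $r|u_n|/\eta$, which is largest at apoapsis. One apoapsis burn with $u_r=0$ and $u_\theta=u_n=1$ therefore has $D=J_i=1$, and it costs $\sqrt2$. ∎

## V. Closed-form Maneuver Schemes

### A. A Coupled Metric

The proposed replacement for $D$ is

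$$
G(\mathbf x)=\max\left\{|B|,\ \max_{0\le k\le1}\frac{k|L|+e\sqrt{(X-kB)^2+(1-k^2)Y^2}}{k+e}\right\}.\tag{2}
$$

No iteration is needed to evaluate it. With $\alpha=k/(k+e)$, the fraction becomes $\alpha|L|+\sqrt{Q(\alpha)}$, where $Q$ is a polynomial of degree at most two. Its maximum lies at an endpoint or at a root of the quadratic equation $4L^2Q=(Q')^2$. If that equation holds identically, the function is convex and the endpoints suffice.

The function $G$ is a maximum of seminorms and dominates $|B|$, $|\mathbf w|$, and $|L|/(1+e)$. It is therefore a norm.

### B. General Methodology

Given a target and a window with $m\ge1$, set $c=G(\mathbf x)$ and proceed as follows.

1. **Intersect two discs.** Find the point $\mathbf z$ with largest first coordinate such that
$$
|\mathbf z+\mathbf w|\le c+B,\qquad|\mathbf z-\mathbf w|\le c-B.\tag{3}
$$
The discs meet because $c\ge|B|$ and $c\ge|\mathbf w|$. The solution is the rightmost point of one disc or a crossing point of the two circles.

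2. **Split the target.** Define a prograde part $(B_1,\mathbf w_1)=\tfrac12(B+c,\mathbf w+\mathbf z)$ and a retrograde part $(B_2,\mathbf w_2)=\tfrac12(B-c,\mathbf w-\mathbf z)$.

3. **Form the burns.** Write $\mathbf w_i=|\mathbf w_i|\,\mathbf d(E_i)$. Use burns parallel to the velocity with $u_\theta=\tfrac12(B_i+|\mathbf w_i|)$ at $E_i$, and $u_\theta=\tfrac12(B_i-|\mathbf w_i|)$ at $E_i+\pi$.

4. **Schedule the burns.** Let $\sigma_j$ be their effects on $\sigma$. Choose $s_j\in[-1,1]$ with $\sum s_j\sigma_j=L$, where all but at most one $s_j$ equal $\pm1$. Execute the fraction $(1+s_j)/2$ of burn $j$ in the first orbit and the rest in the last orbit.

5. **Correct the phase.** Remove the remaining error in $L$ with the phasing pair.

**Theorem 3.** Let $0<e<1$, $m\ge1$, and $\kappa_0=1/\eta+9/(4m)$. For every in-plane target, the scheme reaches the target exactly with at most six burns, and

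$$
\frac{G}{1+\varepsilon}\le J\le\text{cost of the scheme}\le\kappa_0G .
$$

The scheme is thus within the factor $\kappa=(1+\varepsilon)\kappa_0$ of the optimum over all burn times and directions. As $m\to\infty$, $\kappa\to1/\eta$.

*Proof.* Call a point with $B=\pm1$, $|\mathbf w|=1$, and $L=\pm\sigma$ a *generator*. At a generator, $|L|=1+eBX$ and the square root in Eq. (2) equals $1-kBX$. Hence $G=1$ at every generator.

By Lemma 1(a), the pair $(B,\mathbf w)$ of a unit burn lies in the cylinder $|B|\le1$, $|\mathbf w|\le1$, which is the convex hull of its two rims. If $L$ is replaced by $s\sigma$, the effect of the burn becomes a convex combination of generators. The discarded part of $L$ has $G$-norm at most $\varepsilon$. Therefore $G\le(1+\varepsilon)J$.

The upper bound rests on the inequality

$$
c+ez_x\ge|L|.\tag{4}
$$

By compactness, it suffices to prove it for $c>G$, when the discs have a common interior point. The Lagrange conditions then give $(1,0)=\mathbf a_1+\mathbf a_2$, with

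$$
\mathbf a_1\cdot(\mathbf z+\mathbf w)=|\mathbf a_1|(c+B),\qquad \mathbf a_2\cdot(\mathbf z-\mathbf w)=|\mathbf a_2|(c-B).
$$

Put $k=1/(|\mathbf a_1|+|\mathbf a_2|)\in(0,1]$ and $\gamma=|\mathbf a_1|-|\mathbf a_2|\in[-1,1]$. The first coordinate of $\mathbf a_1-\mathbf a_2$ is $|\mathbf a_1|^2-|\mathbf a_2|^2=\gamma/k$. Its squared length is $k^{-2}+\gamma^2-1$ by the parallelogram law. Thus

$$
k(\mathbf a_1-\mathbf a_2)=\Big(\gamma,\ \pm\sqrt{(1-\gamma^2)(1-k^2)}\Big).
$$

Adding the two Lagrange identities and applying the Cauchy–Schwarz inequality gives

$$
kz_x=c-\gamma(X-kB)\mp\sqrt{(1-\gamma^2)(1-k^2)}\,Y\ \ge\ c-\sqrt{(X-kB)^2+(1-k^2)Y^2}.
$$

By Eq. (2), the right side is at least $k(|L|-c)/e$. This proves Eq. (4).

Equation (3) says that $|\mathbf w_i|\le|B_i|$, so both burns of part $i$ have the sign of $B_i$. By Lemma 1(b), the four burns produce the required $B$ and $\mathbf w$, and hence the required $\sigma$. They satisfy

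$$
\sum|u_{\theta,j}|=c,\qquad\sum|\sigma_j|=c+ez_x\ge|L|,
$$

and cost at most $c/\eta$. One of them vanishes, because $\mathbf z$ lies on one of the circles.

For Step 4, start from $s_j=-\operatorname{sign}\sigma_j$ and move the $s_j$ one at a time to the opposite sign. The sum $\sum s_j\sigma_j$ passes through $L$. At most one burn is split, which leaves at most four. By Lemma 1(b), the remaining error in $L$ is at most $(1+e)(4\pi/T+\varepsilon)c$. Lemma 1(c) removes it with two burns at cost at most $9c/(4m)$. ∎

## VI. Sub-optimality of Other Planar Decompositions

A better choice of planes, or a longer list of them, might seem able to match Theorem 3. The next result excludes this. For a linear map $\Pi:\mathbb R^4\to\mathbb R^2$, let $J_\Pi(\mathbf x)$ be the least cost when only $\Pi\mathbf x$ is prescribed.

**Theorem 4.** For each $N$ there is a constant $c_N>0$ with the following property. For every $0<e<1$, every window with $m\ge1$, and all maps $\Pi_1,\dots,\Pi_N$, some nonzero target satisfies

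$$
J\ge\frac{1+c_Ne}{\kappa}\max_jJ_{\Pi_j}.
$$

The maps may depend on $e$ and on the window. As $m\to\infty$, the factor tends to $\eta(1+c_Ne)=1+c_Ne-O(e^2)$.

*Proof.* In coordinates $(B,\mathbf w,L)$, let $\mathbf x(\mathbf d_1,\mathbf d_2)$ be the midpoint of the generators

$$
(1,\mathbf d_1,1+ed_{1x})\quad\text{and}\quad(-1,-\mathbf d_2,1+ed_{2x}),
$$

where $\mathbf d_1,\mathbf d_2$ are unit vectors. Every such midpoint has $G\le1$, so $J\le\kappa_0$.

For $0<\psi<\pi/2$, let $\mathbf x_\psi$ be the midpoint with $\mathbf d_1=(\cos\psi,\sin\psi)$ and $\mathbf d_2=(\sin\psi,-\cos\psi)$. It has $B=0$, $|\mathbf w|^2=1/2$, $Y>1/2$, and $L=1+eY$. Taking $k=1/(2Y)$ in Eq. (2) shows that $G=1$. Hence $J(\mathbf x_\psi)\ge1/(1+\varepsilon)$.

Let $\ell=\alpha L+\beta B+\mathbf p\cdot\mathbf w$ be a linear functional with $\ell\le J$. Put $\mathbf y=(e\alpha,\mathbf p)\in\mathbb R^3$ and $\mathbf a_{1,2}=(e\alpha,0)\pm\mathbf p$. Then

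$$
\ell\big(\mathbf x(\mathbf d_1,\mathbf d_2)\big)=\alpha+\tfrac12(\mathbf a_1\cdot\mathbf d_1+\mathbf a_2\cdot\mathbf d_2).
$$

Maximizing over both unit vectors gives

$$
\kappa_0\ge\ell(\mathbf x_\psi)+\Phi_\psi(\mathbf y),\qquad \Phi_\psi(\mathbf y)=\tfrac12\sum_{i=1}^2\big(|\mathbf a_i|-\mathbf a_i\cdot\mathbf d_i(\psi)\big).\tag{5}
$$

The function $\Phi_\psi$ is continuous, nonnegative, positively homogeneous, and independent of $e$ and the window. It vanishes only when each $\mathbf a_i$ is a nonnegative multiple of $\mathbf d_i(\psi)$. This means that $\mathbf y$ lies on the ray through $(1,\cos2\psi,\sin2\psi)$.

Fix $2N+1$ distinct values of $\psi$. A two-dimensional subspace of $\mathbb R^3$ contains at most two of the corresponding rays, so any $N$ such subspaces miss one ray. The set of $N$-tuples of subspaces is compact. Hence there is $c_N>0$ such that, for each tuple, one of the fixed values of $\psi$ satisfies $\Phi_\psi(\mathbf y)\ge3c_N|\mathbf y|$ on all $N$ subspaces.

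The functionals that factor through $\Pi_j$ have their vectors $\mathbf y$ in one such subspace. Choose $\psi$ for the resulting tuple. Since $\ell(\mathbf x_\psi)\le3|\mathbf y|/e$, Eq. (5) gives

$$
\ell(\mathbf x_\psi)\le\frac{\kappa_0}{1+c_Ne}
$$

for every $\ell\le J$ that factors through some $\Pi_j$. By duality, the maximum of these values is $\max_jJ_{\Pi_j}(\mathbf x_\psi)$. ∎

## VII. Validation

The following checks use hand calculation and published numbers. No new simulation was run, and no proof depends on them.

### A. Test 1: Dominant Eccentricity Vector

The first test in Ref. [9] has $e=0.5$ and burns at $\nu=0.8967$ and $\nu=3.5907$. These anomalies are not mirror images. By Lemma 2, a scheme that uses both cannot have cost exactly $J_e$.

The published numbers agree with this. Burns of equal size at the two locations are reported to change the eccentricity vector by $(197.91,\,346.34)$ m and $(200.00,\,350.00)$ m. The numerical lower bound reported there, $0.07815$ m/s, also exceeds the tabulated minimum of $0.07801$ m/s. Reference [9] attributes this difference to solver tolerance. Theorem 1(a) shows that a strict gap is the generic situation, although here it is small.

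### B. Test 2: Worst-Case Reconfiguration

Keep the same chief, with $a=15000$ km, and let the window end at periapsis. Request $a\Delta\delta a=400$ m and $a\Delta\delta\tilde e_x=-200$ m, with no other change. This is a multiple of the target in Theorem 2. The planar estimate is $D\approx0.0397$ m/s, whereas $G=2D\approx0.0794$ m/s.

Burns of $1.5D$ at the last apoapsis and $0.5D$ at the final periapsis, together with the phasing pair, give

$$
2D\le J\le\Big(2+\frac1{2m}\Big)D .
$$

A budget based on the dominant plane would cover at most half of the required delta-v.

Table 1 compares the two metrics. The long-window guarantee for $G$ is the better one for all $0<e\le0.93$.

**Table 1. Error factors in the long-window limit**

| $e$ | 0.05 | 0.2 | 0.5 | 0.7 |
|---|---|---|---|---|
| Exact worst case of $J/D$ | 1.100 | 1.400 | 2.000 | 2.400 |
| Upper bound on $J/G$ | 1.002 | 1.021 | 1.155 | 1.401 |

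## VIII. Conclusion

For linearized Keplerian motion in an eccentric orbit and a generic window of at least one orbit, the in-plane reachable delta-v minimum is almost never reached. In long windows it can underestimate the cost by the factor $1+2e$, and asymptotically by no more. The worst case is detected by the semi-minor axis, which couples the two ROE planes. A coupled closed-form metric reduces the long-window error to second order in eccentricity, and no fixed number of planes can do the same.

The finite-window terms are significant when the window lasts only a few orbits, and the exact worst case for a given finite window is not determined here. The factor $1/\eta$ is not claimed to be sharp. Perturbations and thrust limits are not treated.

## Appendix A: Proof of Lemma 2

Put $g=\mathbf p\cdot\mathbf d(E)$. By Eq. (1),

$$
2\mathbf p\cdot\mathbf w=\mathbf n\cdot\big[(p_1,\eta p_2)+g(\cos\nu,\sin\nu)\big].
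$$

The bracket has squared length $p_1^2+\eta^2p_2^2+F$, where $F=g^2(1+2\rho)-2ep_1g$. Expanding,

$$
F=p_1^2\Big[3-\Big(1+\frac2r\Big)\sin^2E\Big]+2p_1p_2\sin E\,\big[(1+2\rho)\cos E-e\big]+p_2^2(1+2\rho)\sin^2E .
$$

The maximizing burns correspond to the maximizers of $F$. By the symmetries $\mathbf p\to-\mathbf p$ and $(E,p_2)\to(-E,-p_2)$, assume $p_1\le0<p_2$.

Write $\max F=3p_1^2+\mu$. Then $\mu>0$: this is clear if $p_1=0$, and otherwise $F(\pi)=3p_1^2$ with $F'(\pi)\ne0$. Hence neither apsis is a maximizer.

With $z=\cot(E/2)$, the maximizers are the real zeros of the nonnegative polynomial

$$
f(z)=(1+z^2)^3\,r\,(\max F-F)=\sum_{j=0}^6f_jz^j .
$$

Substituting $(1+z^2)r=(1+e)+(1-e)z^2$ gives $f_3=0$ and

$$
\begin{aligned}
f_0&=\mu(1+e),\qquad f_6=\mu(1-e),\\
f_1&=-4|p_1p_2|(3-e)(1+e),\\
f_5&=4|p_1p_2|(3+e)(1-e),\\
f_2&=(\mu+4p_1^2)(3+e)-4p_2^2(1+e)(3-2e),\\
f_4&=(\mu+4p_1^2)(3-e)-4p_2^2(1-e)(3+2e).
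\end{aligned}
$$

Let $H=\operatorname{artanh}$, and define $R$ by $\ln R=H(e)-H(e/3)$. Then $f_1=-R^2f_5$. Strict convexity of $H$ on $[0,1)$ gives $H(e)>3H(e/3)$ and $H(e)+H(e/3)>2H(2e/3)$. These inequalities say that

$$
R^3>\frac{1+e}{1-e},\qquad\frac{3+e}{3-e}<R<\frac{(1+e)(3-2e)}{(1-e)(3+2e)} .
$$

Consequently,

$$
R^3f_6>f_0,\qquad Rf_4>f_2.\tag{6}
$$

*Positive zeros.* Equation (6) excludes $f_2>0>f_4$, so the coefficients change sign at most twice. Every real zero of $f$ has even multiplicity. By Descartes' rule of signs, $f$ has at most one distinct positive zero.

*Negative zeros when $p_1\ne0$.* For $y>0$,

$$
f(-y)-f(y)=2f_5\,y\,(R^2-y^4).
$$

If $y^2<R$, this gives $f(-y)>0$. If $y^2=R$ and $f(-y)=0$, then both $\pm y$ are multiple zeros of $f$. That is impossible, because the right side has a simple zero at $y$. If $y^2>R$, put $y'=R/y<y$. The odd terms cancel in the difference

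$$
\frac{f(-y)}{y^3}-\frac{f(y')}{y'^3}=\Big(f_6-\frac{f_0}{R^3}\Big)(y^3-y'^3)+\Big(f_4-\frac{f_2}R\Big)(y-y'),
$$

which is positive by Eq. (6). Thus $f$ has no negative zero, and the maximizer is unique.

*The case $p_1=0$.* Now $f$ is even, so there are exactly two maximizers, $\pm E$. The condition $F'=0$ reads

$$
(1+2\rho)\cos E=e\sin^2\nu .
$$

By Eq. (1), the maximizing burn has $X$ equal to a positive multiple of

$$
\sin E\,[(1+2\rho)\cos E-e]=-e\sin E\cos^2\nu .
$$

If $\cos\nu=0$, then $\rho=1$ and $\cos E=e$, so stationarity would give $3e=e$. Hence the two values of $X$ are nonzero and have opposite signs. ∎

## Appendix B: Proof of Lemma 3

Put $\tau=t-t_*$ and $W(t,t_*)=|\mathbf P|^2$. The radial component of $\mathbf P$ is $\xi=3\tau\dot r-2r$, and the transverse component is $3\tau\eta/r$. The equations of motion give

$$
\dot{\mathbf P}=\mathbf v-3\tau\mathbf r/r^3,\qquad\ddot{\mathbf P}=(3\xi\,\mathbf r/r-\mathbf P)/r^3 .
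$$

Using $v^2=2/r-1$ and $r^2\dot r^2=2r-r^2-\eta^2$,

$$
\tfrac12W_t=3\tau\Big(\frac4r-1\Big)-\dot r\Big(\frac{9\tau^2}{r^2}+2r\Big),\qquad \tfrac12r^2\dot r\,W_t=2\eta^2r-r^2\xi-\xi^2.\tag{7}
$$

*Critical points.* A critical point has either $\tau=\dot r=0$ or $\tau\dot r>0$. In the first case $\tfrac12W_{tt}=v^2+8/r>0$, so it is not a maximum.

In the second case $\xi\ne0$. With $q=r^2/\xi$, Eq. (7) gives $\xi^2(1+q)=2\eta^2r$. The vector $\dot{\mathbf P}$ is perpendicular to $\mathbf P$ and has transverse component $\eta/r$, so $|\dot{\mathbf P}|^2=\eta^2W/(r^2\xi^2)$. It follows that

$$
r^3W_{tt}=6\xi^2-(1-q)W.\tag{8}
$$

*The root $\xi<0$.* Here $-1<q<0$. For fixed $r$ and $\dot r$, the two solutions $\tau$ of $W_t=0$ have product $2r^3/9$, and the negative $\xi$ belongs to the smaller $|\tau|$. Thus $9\tau^2\le2r^3$, and

$$
W\le\xi^2+2\eta^2r<2\xi^2 .
$$

Equation (8) gives $W_{tt}>0$. Every local maximum therefore has $\xi>0$.

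*The root $\xi>0$.* On this branch, the quantities $\xi$, $q$, $|\tau|=(\xi+2r)/(3|\dot r|)$, and $W=\mathcal W(r)$ are smooth functions of $r\in(1-e,1+e)$ alone. Follow the branch along an outbound half-orbit by setting $t_*=t-\tau(r(t))$. There $W_{t_*}=-6\,\mathbf v\cdot\mathbf P<0$, and Eq. (7) gives $W_{tt_*}=6(r^2+2\xi)/r^2>0$. Differentiating $W_t=0$ along the branch yields

$$
\mathcal W'(r)\,\dot r=-\frac{W_{t_*}W_{tt}}{W_{tt_*}} .
$$

Hence $\mathcal W'$ has the sign of the right side of Eq. (8).

The relations

$$
\frac{q^2}{1+q}=\frac{r^3}{2\eta^2},\qquad(2\xi+r^2)\,\xi'=\frac{\xi^2(1-q)}r
$$

show that $q'>0$, and that $\xi'>0$ where $q<1$. Therefore $\Theta=6\xi^2/(1-q)$ has positive derivative on the interval $\{q<1\}$.

By Eq. (8), the radius of any local maximum lies in

$$
I=\{r:\ q<1,\ \mathcal W\ge\Theta\}.
$$

On $I$ one has $\mathcal W'\le0<\Theta'$. Thus, within $\{q<1\}$, the function $\mathcal W-\Theta$ has negative derivative wherever it is nonnegative. It follows that $I$ is an interval and that $\mathcal W>\Theta$ in its interior. Hence $\mathcal W$ is strictly decreasing on $I$.

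Two local maxima of equal height therefore have the same $r$, and so the same $|\tau|$. If they are distinct, they occur at $t_*\pm|\tau|$ with opposite signs of $\dot r$. Their mean anomalies are then opposite modulo $2\pi$, which gives $t_*\in\pi\mathbb Z$. ∎

## References

[1] Koenig, A. W., and D'Amico, S., "Fast Algorithm for Fuel-Optimal Impulsive Control of Linear Systems with Time-Varying Cost," *IEEE Transactions on Automatic Control*, Vol. 66, 2021; arXiv:1804.06099.

[2] Benedikter, B., and Zavoli, A., "Convex Optimization of Linear Impulsive Rendezvous," arXiv:1912.08038, 2019.

[3] Lawden, D. F., *Optimal Trajectories for Space Navigation*, Butterworths, London, 1963.

[4] Gobetz, F. W., Washington, M., and Edelbaum, T. N., "Minimum-Impulse Time-Free Transfer Between Elliptic Orbits," NASA CR-636, 1966.

[5] Marec, J.-P., *Optimal Space Trajectories*, Elsevier, Amsterdam, 1979.

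[6] Peters, T. V., and Noomen, R., "Linear Cotangential Transfers and Safe Orbits for Elliptic Orbit Rendezvous," *Journal of Guidance, Control, and Dynamics*, Vol. 44, 2021.

[7] Peters, T. V., "Non-Singular Finite Orbit-Pair Coordinates for Rendezvous at Any Separation," arXiv:2612.16553, 2026.

[8] Gaias, G., and D'Amico, S., "Impulsive Maneuvers for Formation Reconfiguration Using Relative Orbital Elements," *Journal of Guidance, Control, and Dynamics*, Vol. 38, No. 6, 2015, pp. 1036–1049.

[9] Chernick, M., and D'Amico, S., "Closed-Form Optimal Impulsive Control of Spacecraft Relative Motion Using Reachable Set Theory," arXiv:2002.07832, 2020.

[10] Hunter, M., and D'Amico, S., "Closed-form Optimal Propulsive-Differential Drag Control for Large Reconfigurations of Spacecraft Swarms," arXiv:2610.31973, 2026.

[11] Hunter, M., and D'Amico, S., "Robust Closed-form Framework for Drag-Propulsive Control of Formation Flight," arXiv:2611.02321, 2026.
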